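# THE EXACT PRICE OF ONE-WAY COMMUNICATION IN ONLINE SUBMODULAR MAXIMIZATION OVER TIME-VARYING DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the best approximation ratio for multi-agent online submodular maximization when the communication network is not strongly connected. Let $P$ be the reachability order on the strongly connected components, and let $c$ bound the curvature. We give a variational formula $\alpha(P,c)$ for the optimal ratio. A surrogate ascent algorithm attains every smaller ratio with dynamic regret $O(\sqrt{T(N+C_T)})$, up to factors polynomial in the problem size. Conversely, when the components are large, every larger ratio needs exponentially many marginal-gain queries of linear size, even with unlimited messages. For a one-way chain of $m$ components, the lower bound holds for queries of any size and the threshold is $1-c(1-\rho_m)$, where
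$$\rho_1=1-\frac1e,\qquad \rho_{m+1}=\frac{5\rho_m-1-\sqrt{25\rho_m^2-22\rho_m+5}}{2}.\tag{1}$$
Thus a single one-way cut lowers the optimal ratio from $0.632$ to $0.560$. On a long directed path the optimal ratio tends to $1-c/2$.

## 1 INTRODUCTION

In multi-agent submodular coordination, each of $N$ agents selects one action and the team receives a utility with diminishing returns. Sequential greedy selection achieves the ratio $1/2$ (Fisher et al., 1978), or $1/(1+c)$ under curvature $c$ (Conforti & Cornuéjols, 1984). The optimal centralized ratios with polynomially many queries are $1-1/e$ and $1-c/e$ (Calinescu et al., 2011; Sviridenko et al., 2017).

Online distributed methods have approached these ratios under connectivity assumptions. OSG attains $1/(1+c)$ by sequential communication (Xu et al., 2023). On connected undirected graphs, MA-OSMA attains $(1-e^{-c})/c$ and MA-SPL attains $1-c/e$ (Zhang et al., 2025a;b). POSMA (Anonymous, 2026), the starting point of this work, is motivated by one-way channels and attains $(1-e^{-c})/c$ on time-varying digraphs. It assumes $B$-strong connectivity, so every one-way link must still have a return route.

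Less is known when return routes are missing. Gharesifard & Smith (2018) and Grimsman et al. (2019) analyze the greedy rule on acyclic information graphs. DOG and O-DOG run on arbitrary digraphs (Xu & Tzoumas, 2026; Sharma et al., 2026). They use less feedback than POSMA, and their guarantees lie between $1-c$ and $1/(1+c)$. These results concern particular algorithms. In related arrival models, $1/2$ is optimal for efficient online submodular welfare (Kapralov et al., 2013), and exact ratios are known for batched bipartite allocation (Feng & Niazadeh, 2022). We ask what ratio a given directed network permits.

Two obstacles arise. **(1) Agents must hedge.** An upstream component has to choose actions that remain useful after downstream choices that it will never see. **(2) The oracle leaks information in both directions.** An agent may evaluate its actions against any set, including actions of agents it never hears from. Lower bounds that simply withhold future elements therefore do not apply. Our contributions are as follows:

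- We propose **Order-Aware Surrogate Ascent (OASA)**, which approaches $\alpha(P,c)$ for every reachability order $P$ (Theorem 1).
- We prove a matching lower bound for every $P$, for all randomized algorithms with subexponentially many queries of linear size (Theorem 2).
- We solve the variational problem for chains, with an explicit algorithm and a lower bound for unrestricted queries (Theorem 3). For general $P$ of width $w$, we show $\alpha(P,c)=1-c+\Theta(c/\sqrt w)$ (Theorem 4).

Several ingredients come from earlier work. Surrogate potentials go back to Filmus & Ward (2014), and the separation of a modular part to Sviridenko et al. (2017). Our lower bounds use the reference-run method of Vondrák (2013) and nested hidden sets, as in Balkanski & Singer (2018). The closest result to Theorem 3 is the threshold $2-\sqrt2$ for consistent submodular maximization (Fu et al., 2026). Their setting corresponds to one step of (1) with a perfect downstream solver: substituting $\rho_m=1$ gives $2-\sqrt2$. We use their idea of sampling beyond the feasible scale and a quadratic hard profile that originates in Huang et al. (2022). What is new here is the characterization for every order, the construction that defeats the local oracle, and the exact recursion.

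## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $f(a\mid S)=f(S\cup\{a\})-f(S)$. The vector $\mathbf 1_S$ indicates $S$, $\mathbf e_j$ is a unit vector, and $|\mu|$ is the mass of a measure $\mu$. Vector inequalities are coordinatewise.

**Objectives.** Agent $i\in\mathcal N=[N]$ has a finite action set $\mathcal V_i$. These sets are disjoint, and their union $\mathcal V$ has size $n$. Each $f_t:2^{\mathcal V}\to\mathbb R_+$ is normalized, monotone and submodular, with $f_t(\{a\})\le L$. Its curvature is at most $c\in(0,1]$, meaning that $f_t(a\mid S)\ge(1-c)f_t(\{a\})$ for $a\notin S$. Hence
$$f_t=c\,h_t+(1-c)\ell_t,\qquad \ell_t(S)=\sum_{a\in S}f_t(\{a\}),\tag{2}$$
where $h_t$ is normalized, monotone and submodular, and $h_t(\{a\})=f_t(\{a\})$.

**$(P,B)$-connected digraphs.** Let $P=([m],\preceq)$ be a partial order, and let the *components* $\mathcal N_1,\dots,\mathcal N_m$ partition $\mathcal N$. A digraph sequence is *$(P,B)$-connected* if, in the union of any $B$ consecutive graphs, an agent of $\mathcal N_l$ has a path to an agent of $\mathcal N_j$ exactly when $l\preceq j$. Every fixed digraph and every periodic sequence has this form. The case $m=1$ is $B$-strong connectivity.

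### 2.2 Problem Formulation

We use the feedback model of Anonymous (2026). In round $t$, each agent executes one action, and these actions form $\mathcal A_t$. Agent $i$ may then query $f_t(a\mid S)$ for any $a\in\mathcal V_i$ and $S\subseteq\mathcal V$. The *size* of this query is $|S|$. Agents obtain information only from their own queries and from messages along current edges. They know $c$, $P$, the components and the action sets. The objectives and graphs are fixed in advance.

Let $\mathcal A_t^*$ maximize $f_t$ among sets with one action per agent. Define
$$\mathrm{Reg}_\alpha(T)=\sum_{t=1}^T\big(\alpha f_t(\mathcal A_t^*)-f_t(\mathcal A_t)\big),\qquad C_T=\sum_{t=1}^{T-1}|\mathcal A^*_{t+1}\,\Delta\,\mathcal A_t^*|.$$

### 2.3 Profiles, the Threshold, and Certificates

We summarize an instance by two variables per component. The variable $s_j$ measures how heavily the current policy of component $j$ is sampled, and $o_j$ measures the presence of its optimal actions. For $\mathbf s\in\mathbb R^m$, let $\mathbf s^j$ be $\mathbf s$ with every coordinate $l\not\preceq j$ set to zero.

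**Definition 1 (Profile).** For an integer $\Lambda\ge1$, a *$\Lambda$-profile* is a $C^2$ function $\Psi(\mathbf s,\mathbf o)$ on $[0,\Lambda]^m\times[0,1]^m$ with $\Psi(\mathbf 0,\mathbf 0)=0$, nonnegative first partial derivatives and nonpositive second partial derivatives. Its *gaps* are
$$\Gamma_j\Psi(\mathbf s)=\partial_{o_j}\Psi(\mathbf s^j,\mathbf 0)-\partial_{s_j}\Psi(\mathbf s^j,\mathbf 0),\qquad j\in[m].$$
It is *stationary* if every gap is nonpositive everywhere.

A profile has a nonincreasing gradient and is concave along nonnegative directions. Stationarity says that no component prefers its optimal actions in any context built from the policies it can hear.

**Definition 2 (Threshold).** Put $\kappa(\Psi)=\sum_j\partial_{s_j}\Psi(\mathbf 0,\mathbf 0)$ and
$$\mathrm{Val}(\Psi)=c\Psi(\mathbf 1,\mathbf 0)+(1-c)\kappa(\Psi),\qquad \mathrm{Opt}(\Psi)=c\Psi(\mathbf 0,\mathbf 1)+(1-c)\kappa(\Psi).$$
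Define
$$\alpha_\Lambda(P,c)=\inf_\Psi\frac{\mathrm{Val}(\Psi)}{\mathrm{Opt}(\Psi)},\qquad \alpha(P,c)=\lim_{\Lambda\to\infty}\alpha_\Lambda(P,c),\tag{3}$$
where the infimum is over stationary $\Lambda$-profiles with $\mathrm{Opt}(\Psi)>0$.

The profile $\sum_j(s_j+o_j)$ shows that $\alpha_\Lambda\le1$. Restricting profiles to a smaller box shows that $\alpha_\Lambda$ is nondecreasing in $\Lambda$, so the limit exists.

**Definition 3 (Certificate).** A *$\Lambda$-certificate of value $\alpha\in[0,1]$* consists of finite nonnegative Borel measures $\mu_1,\dots,\mu_m$ on $[0,\Lambda]^m$ such that every $\Lambda$-profile satisfies
$$\alpha\,\mathrm{Opt}(\Psi)-\mathrm{Val}(\Psi)\le\sum_{j=1}^m\int\Gamma_j\Psi\,d\mu_j.\tag{4}$$

## 3 ORDER-AWARE SURROGATE ASCENT ALGORITHM

A joint policy $\mathbf x$ consists of a distribution $\mathbf x_i$ on each $\mathcal V_i$. Given $\mathbf s\in[0,\Lambda]^m$, give every agent $\Lambda$ slots. Each slot of an agent $i\in\mathcal N_l$ is filled independently with probability $s_l/\Lambda$, by an independent draw from $\mathbf x_i$. Let $\mathcal R(\mathbf s,\mathbf x)$ be the set of actions in filled slots. Let $\mathcal R^{-i}(\mathbf s,\mathbf x)$ be the corresponding set when the first slot of agent $i$ is omitted.

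---
**Algorithm 1** Order-Aware Surrogate Ascent (OASA)

**Input:** a $\Lambda$-certificate $(\mu_j)$ of value $\alpha$; step size $\eta$.

**Initialize:** all policies are uniform, and every agent stores them in a table with time stamp 1.

**For** $t=1,\dots,T$, each agent $i\in\mathcal N_j$ does the following:

1. Draw an action from $\mathbf x_{t,i}$ and execute it.
2. Enter $\mathbf x_{t,i}$ in the table with stamp $t$ and send the table to out-neighbors. Merge incoming tables, keeping the newest entry for each agent. Call the result $\widehat{\mathbf x}$.
3. Draw $\mathbf s\sim\mu_j/|\mu_j|$ (take $\mathbf s=\mathbf 0$ if $\mu_j=0$), and then draw $\mathcal R\sim\mathcal R^{-i}(\mathbf s^j,\widehat{\mathbf x})$.
4. For $a\in\mathcal V_i$, set $[\widetilde{\mathbf g}_t]_a=\alpha(1-c)f_t(\{a\})+|\mu_j|\,h_t(a\mid\mathcal R)$.
5. Let $\mathbf x_{t+1,i}$ be the Euclidean projection of $\mathbf x_{t,i}+\eta[\widetilde{\mathbf g}_t]_{\mathcal V_i}$ onto the simplex.
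---

**Remark 1 (Cost).** By (2), agent $i$ needs $2|\mathcal V_i|$ queries per round, each of size at most $\Lambda N$. A message has $n+N$ numbers. Out-degrees need not be known.

**Remark 2 (Surrogate).** MA-OSMA and POSMA scale all policies by one random number in $[0,1]$. In OASA, the scale may differ between components and may exceed one. Its distribution depends on the position of the querying component in $P$.

## 4 α-REGRET GUARANTEES AND MATCHING LOWER BOUNDS

**Theorem 1 (Proof in Appendix B).** For all $P$, $c$ and $\Lambda$, there is a $\Lambda$-certificate of value $\alpha_\Lambda(P,c)$. Given any $\Lambda$-certificate of value $\alpha$, OASA satisfies, on every $(P,B)$-connected sequence,
$$\mathbb E[\mathrm{Reg}_\alpha(T)]\le\frac{N+C_T}{2\eta}+2\eta\Lambda nN^2BL^2T.\tag{5}$$
For a known bound $V_T\ge C_T$, tuning $\eta$ gives $\mathbb E[\mathrm{Reg}_\alpha(T)]\le2LN\sqrt{\Lambda nB(N+V_T)T}$.

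The lower bounds allow shared randomness, unlimited local computation and unlimited messages along the available edges.

**Theorem 2 (Proof in Appendix C).** Fix $P$, $c$, $\varepsilon>0$ and $\Lambda_0\ge1$. There are $K\in\mathbb N$ and $\gamma>0$ such that the following holds for all large $k$. Suppose the network is $(P,B)$-connected, every component has at least $k$ agents, and every agent has $K$ actions. Consider any algorithm that runs for $T\le e^{\gamma k}$ rounds and makes at most $e^{\gamma k}$ queries, each of size at most $\Lambda_0k$. Then some objective $f$, with curvature at most $c$ and optimal value one, satisfies
$$\frac1T\sum_{t=1}^T\mathbb E f(\mathcal A_t)\le\alpha(P,c)+\varepsilon\qquad\text{when }f_1=\dots=f_T=f.\tag{6}$$

**Remark 3.** For components of comparable size, the size restriction reads $|S|=O(N)$. It covers feasible sets, the samples of OASA and, except with exponentially small probability, the samples of POSMA. In this class, Theorems 1 and 2 match. Every ratio below $\alpha(P,c)$ is reached on a fixed objective in polynomially many rounds. Every ratio above it incurs linear regret for exponentially long, even though $C_T=0$.

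For chains, the threshold is explicit and the size restriction can be removed.

**Theorem 3 (Proof in Appendix D).** The sequence (1) decreases, and $\rho_m=\frac12+\frac{1+o(1)}{8m}$.

1. If $P$ is a chain of $m$ elements, then $\alpha(P,c)=1-c(1-\rho_m)$. Equation (12) gives a $3m$-certificate of exactly this value.
2. Fix $m$, $c$ and $\varepsilon>0$. Suppose the agents form $m$ ordered groups of at least $k$ agents each, and no edge ever leads to an earlier group. Then the conclusion of Theorem 2 holds for queries of arbitrary size, with $1-c(1-\rho_m)$ in place of $\alpha(P,c)$.

For other orders, the width determines the scale of the threshold. The *width* is the largest number of pairwise incomparable components.

**Theorem 4 (Proof in Appendix E).** If $P$ has width $w$, then
$$1-c+\frac{c}{2\sqrt w+1}\le\alpha(P,c)\le1-c+\frac{2c}{\sqrt w}.$$

A similar square-root loss is known for composable coresets (Mirrokni & Zadimoghaddam, 2015).

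**Corollary 1 (Proof in Appendix F).** Consider algorithms with $e^{o(N)}$ rounds and queries of arbitrary size, as $N\to\infty$.

1. If half of the agents cannot reach the other half, the ratio $1-c/e$ is unattainable for every $c>0$. The ratio $(1-e^{-c})/c$ is unattainable for every $c\ge0.4$.
2. On acyclic digraphs, no fixed ratio above $1-c/2$ is attainable. On a directed path, OASA attains $1-c/2$.

**Remark 4.** For $0<c<1$, we have $\frac1{1+c}<1-\frac c2<\frac{1-e^{-c}}c$. So one-way communication suffices to improve on the guarantee of OSG, but it cannot support the guarantee of POSMA.

## 5 NUMERICAL VALUES

Table 1 evaluates (1) and compares it with earlier guarantees. The first one-way cut accounts for more than half of the total loss along an arbitrarily long chain.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m\to\infty$ | OSG | POSMA ($m=1$) |
|---|---|---|---|---|---|---|---|---|
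| $c=1$ | 0.6321 | 0.5600 | 0.5395 | 0.5295 | 0.5237 | 0.5000 | 0.5000 | 0.6321 |
| $c=0.5$ | 0.8161 | 0.7800 | 0.7697 | 0.7648 | 0.7618 | 0.7500 | 0.6667 | 0.7869 |

Table 1: Optimal ratios for a chain of $m$ large components.

## 6 CONCLUSION

For networks with large components, the reachability order and the curvature determine the optimal ratio, and surrogate ascent attains it with a suitable sampling distribution. Two points remain open for orders that are not chains. We obtain their certificates by duality and have no general closed form. We also do not know whether queries of superlinear size can beat $\alpha(P,c)$ on them. The polynomial factors in (5) have not been optimized.

## A USEFUL LEMMAS

**Lemma 1 (Duality).** There is a $\Lambda$-certificate of value $\alpha_\Lambda$. Every $\Lambda$-certificate of value $\alpha$ satisfies $\alpha\le\alpha_\Lambda$ and $|\mu_j|\le1-\alpha(1-c)$.

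*Proof.* As $\Psi$ ranges over $\Lambda$-profiles, the tuples
$$\big(\mathrm{Val}(\Psi)-\alpha_\Lambda\mathrm{Opt}(\Psi),\ \Gamma_1\Psi,\dots,\Gamma_m\Psi\big)$$
form a convex cone in $\mathbb R\times C([0,\Lambda]^m)^m$. By (3), this cone misses the open convex cone of everywhere negative tuples. Hahn–Banach separation and the Riesz representation theorem give a number $\lambda\ge0$ and measures $\mu_j\ge0$, not all zero, such that
$$\lambda\big(\mathrm{Val}(\Psi)-\alpha_\Lambda\mathrm{Opt}(\Psi)\big)+\sum_j\int\Gamma_j\Psi\,d\mu_j\ge0$$
for every profile. Taking $\Psi=s_j$ gives $|\mu_j|\le\lambda(1-\alpha_\Lambda(1-c))$. Hence $\lambda>0$, and dividing by $\lambda$ gives (4).

For the last two claims, apply (4) to stationary profiles and to $\Psi=s_j$. □

**Lemma 2 (Surrogate inequality).** Fix a $\Lambda$-certificate of value $\alpha$, an objective $f=ch+(1-c)\ell$ as in (2), and a joint policy $\mathbf x$. For $a\in\mathcal V_i$ with $i\in\mathcal N_j$, define
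$$[\mathbf g(\mathbf x)]_a=\alpha(1-c)f(\{a\})+\int\mathbb E\,h\big(a\mid\mathcal R^{-i}(\mathbf s^j,\mathbf x)\big)\,d\mu_j(\mathbf s).$$
Let $\mathcal A$ contain one independent draw from each $\mathbf x_i$. For every $O=\{a_1^*,\dots,a_N^*\}$ with $a_i^*\in\mathcal V_i$,
$$\alpha f(O)-\mathbb Ef(\mathcal A)\le\langle\mathbf g(\mathbf x),\mathbf 1_O-\mathbf x\rangle.$$

*Proof.* Let $O_j$ be the part of $O$ in component $j$. Let $J$ contain each $j$ independently with probability $o_j$, and set
$$\Psi(\mathbf s,\mathbf o)=\mathbb E\,h\Big(\mathcal R(\mathbf s,\mathbf x)\cup\bigcup_{j\in J}O_j\Big).$$
Draw an action for every slot in advance. Given these draws, the value of $h$ is a monotone submodular function of the set of filled slots and selected indices. So $\Psi$ is an average of multilinear extensions of such functions, composed with a nonnegative linear map. It is therefore a profile.

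Differentiating slot by slot and using submodularity gives
$$\partial_{s_j}\Psi(\mathbf s,\mathbf 0)=\sum_{i\in\mathcal N_j}\sum_{a\in\mathcal V_i}x_a\,\mathbb Eh(a\mid\mathcal R^{-i}),$$
$$\partial_{o_j}\Psi(\mathbf s,\mathbf 0)=\mathbb E[h(\mathcal R\cup O_j)-h(\mathcal R)]\le\sum_{i\in\mathcal N_j}\mathbb Eh(a_i^*\mid\mathcal R^{-i}).$$
In particular, $\kappa(\Psi)=\mathbb E\ell(\mathcal A)$. Also, $\Psi(\mathbf 0,\mathbf 1)=h(O)$.

At $\mathbf s=\mathbf 1$, each agent contributes a random number of independent draws, with mean one. When the other agents' contributions are fixed, the expected value of $h$ is concave in this number. Jensen's inequality, applied to one agent at a time, gives $\Psi(\mathbf 1,\mathbf 0)\le\mathbb Eh(\mathcal A)$. Hence
$$\alpha f(O)-\mathbb Ef(\mathcal A)\le\alpha\,\mathrm{Opt}(\Psi)-\mathrm{Val}(\Psi)+\alpha(1-c)\big(\ell(O)-\mathbb E\ell(\mathcal A)\big).$$
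Now apply (4) and the two derivative formulas. □

## B PROOF OF THEOREM 1

Lemma 1 gives the certificate. It also shows that all entries of $\widetilde{\mathbf g}_t$ lie in $[0,L]$.

**Ascent.** We follow Zinkevich (2003). Put $\mathbf u_t=\mathbf 1_{\mathcal A_t^*}$. Since projection is nonexpansive,
$$2\eta\langle\widetilde{\mathbf g}_t,\mathbf u_t-\mathbf x_t\rangle\le\|\mathbf x_t-\mathbf u_t\|_2^2-\|\mathbf x_{t+1}-\mathbf u_t\|_2^2+\eta^2nL^2.$$
We have $\|\mathbf x_1-\mathbf u_1\|_2^2\le N$ and
$$\|\mathbf x_t-\mathbf u_t\|_2^2-\|\mathbf x_t-\mathbf u_{t-1}\|_2^2=2\langle\mathbf x_t,\mathbf u_{t-1}-\mathbf u_t\rangle\le|\mathcal A^*_t\,\Delta\,\mathcal A^*_{t-1}|.$$
Summing over $t$ yields
$$\sum_t\langle\widetilde{\mathbf g}_t,\mathbf u_t-\mathbf x_t\rangle\le\frac{N+C_T}{2\eta}+\frac{\eta nL^2T}2.\tag{7}$$

**Delay.** Let $i'\in\mathcal N_l$ and $i\in\mathcal N_j$ with $l\preceq j$. Consider the agents whose entry for $i'$ has at least a given stamp. Until $i$ belongs to this set, every window of $B$ rounds contains an edge leaving it, so the set grows. Thus the entry of $i$ for $i'$ is at most $NB$ rounds old.

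The policy of $i'$ moves by at most $\eta L|\mathcal V_{i'}|$ in $\ell_1$ norm per round. Coupling the slots shows that $\mathcal R^{-i}(\mathbf s^j,\widehat{\mathbf x})$ and $\mathcal R^{-i}(\mathbf s^j,\mathbf x_t)$ are within total variation distance $\frac12\Lambda NB\eta Ln$.

Let $\mathbf g_t$ be the map of Lemma 2 for $f_t$. Given the past, each entry of the expectation of $\widetilde{\mathbf g}_t$ is therefore within $\frac12\Lambda NB\eta L^2n$ of the corresponding entry of $\mathbf g_t(\mathbf x_t)$. Since $\|\mathbf u_t-\mathbf x_t\|_1\le2N$, Lemma 2 gives
$$\mathbb E[\mathrm{Reg}_\alpha(T)]\le\mathbb E\sum_t\langle\widetilde{\mathbf g}_t,\mathbf u_t-\mathbf x_t\rangle+\eta\Lambda nN^2BL^2T.$$
Together with (7), this proves (5). □

## C PROOF OF THEOREM 2

We first develop a construction that is used again in Appendix D.

Keep $k$ *active* agents in each component. The objective ignores all other agents, and set sizes below count only active actions. Fix $\delta\in(0,1/2]$ and let $d=\lfloor\delta k\rfloor$.

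Label the actions of each agent by $[M]^3$, so $K=M^3$. Each active agent has an independent uniform *secret* in $[M]^3$. An action has *type* $\tau\in\{0,1,2,3\}$ if its longest common prefix with its agent's secret has length $\tau$. The set $O$ of type-3 actions has one action per active agent.

For a set $S$, let $n_{j,\tau}$ count its actions of type $\tau$ in component $j$. Sums of these counts are written $n_{j,\ge\tau}$ and $n_{j,>\tau}$. Put $y_j=\sum_{\tau=1}^3\min\{n_{j,\tau},d\}$. For a cap $\bar s\in\mathbb N\cup\{\infty\}$, define the *registers*
$$z_j=\frac{\min\{y_j,d\}}k,\quad r_j=\frac{(y_j-d)_+}k,\quad s_j=\min\Big\{\frac{(n_{j,1}-d)_+}k,\bar s\Big\},\quad o_j=\frac{(n_{j,3}-d)_+}k.$$
Three facts follow directly from these definitions.

- **(F1)** $z_j=\min\{n_{j,\ge1},d\}/k$.
- **(F2)** If $n_{j,\ge1}\le d$, then $s_j=r_j=o_j=0$.
- **(F3)** If $n_{j,\ge2}\le d$ and $n_{j,1}\le\bar sk$, then $o_j=0$ and $s_j+r_j=(n_{j,\ge1}-d)_+/k$.

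Call a $C^1$ function $G(\mathbf s,\mathbf r,\mathbf o)$ on $[0,\bar s]^m\times[0,2\delta]^m\times[0,1]^m$ *admissible with weights $\kappa_j$* if it vanishes at the origin, has a nonnegative nonincreasing gradient, and satisfies
$$\kappa_j\ge\partial_{r_j}G\ge\max\{\partial_{s_j}G,\partial_{o_j}G\}\qquad\text{for all }j.\tag{8}$$
Write $G(S)$ for its value at the registers of $S$, and put $D(S)=\sum_j\kappa_jz_j$.

**Lemma 3 (Registers).** Let $G$ be admissible. Then $G(S)$ is monotone, and both $D$ and $G+D$ are monotone and submodular. The marginals of $G+D$ on component $j$ are at most $\kappa_j/k$. Moreover, $G(O)\ge(1-\delta)G(\mathbf 0,\mathbf 0,\mathbf 1)$, and every feasible $A$ with $\mathbf o=\mathbf 0$ satisfies
$$G(A)+D(A)\le G(\mathbf 1,\mathbf 0,\mathbf 0)+3\delta\sum_j\kappa_j.$$

*Proof.* All registers are nondecreasing in $S$, which gives monotonicity. By (F1), $D$ is submodular. Actions of type 0 change no register.

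Adding an action of type $\tau\ge1$ in component $j$ raises at most one register, by $1/k$. As $S$ grows, that register moves forward along the following list:

1. $z_j$, while $y_j<d$;
2. $r_j$, while $n_{j,\tau}<d$;
3. $s_j$ if $\tau=1$ and the cap is not reached, or $o_j$ if $\tau=3$;
4. no register.

The function $H=G+\sum_j\kappa_jz_j$ has a nonincreasing gradient. By (8), its partial derivatives decrease along the list at every point.

Take $S\subseteq S'$ and $a\notin S'$. Let $\xi\le\xi'$ be the register vectors of the two sets, and let $\mathbf v,\mathbf v'$ be the increments caused by $a$. Then
$$H(\xi'+\mathbf v')-H(\xi')\le H(\xi+\mathbf v')-H(\xi)\le H(\xi+\mathbf v)-H(\xi)\le\kappa_j/k.$$
The middle inequality follows by integrating along the segment from $\xi+\mathbf v'$ to $\xi+\mathbf v$. This proves submodularity and the marginal bound.

The set $O$ has $\mathbf o\ge(1-\delta)\mathbf 1$, so concavity along rays gives the bound on $G(O)$. A feasible set has $s_j\le1$, $r_j\le2\delta$ and $z_j\le\delta$, so (8) gives the last claim. □

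Next we specify what each component may know. Choose depths $\tau(j,l)\in\{0,1,2,3\}$ with $\tau(j,j)=1$. Let $\Omega_j$ consist of the first $\tau(j,l)$ coordinates of all secrets in component $l$, for every $l$. Call $S$ *$j$-typical* if $n_{l,>\tau(j,l)}\le d$ for every $l$.

**Lemma 4 (Hiding).** Suppose that $\Omega_l\subseteq\Omega_j$ whenever an edge can lead from component $l$ to component $j$, and let $\Lambda_1\ge1$. Suppose that for each $j$ there is a rule, depending only on $\Omega_j$, that answers all permitted queries $(a,S)$ of component $j$. Assume that the rule is correct whenever $S\cup\{a\}$ is $j$-typical or has more than $\Lambda_1k$ elements.

Set $M=\lceil4\Lambda_1/\delta\rceil$ and $\gamma=\delta^2/(4M^4)$. Then, for every algorithm with at most $e^{\gamma k}$ rounds and $e^{\gamma k}$ queries, all executed sets have $\mathbf o=\mathbf 0$ with probability at least $1-m(m+1)e^{-\gamma k}$.

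*Proof.* Fix the algorithm's random bits. Consider the reference run in which the rules answer all queries and the algorithm's limits are enforced. By induction over its steps, everything that component $j$ does is a function of $\Omega_j$.

Condition on $\Omega_j$. Consider a set of size at most $\Lambda_1k$ formed by component $j$: either a set $S\cup\{a\}$ from a query, or its own actions in one round. This set is now fixed. Each count $n_{l,>\tau(j,l)}$ is a sum of $k$ independent variables in $[0,M^2]$.

An action is counted only if it matches a further secret coordinate. So the mean of the count is at most $\Lambda_1k/M\le\delta k/4$. Exceeding $d$ means exceeding $\delta k$. By Hoeffding's inequality, this has probability at most $\exp(-\delta^2k/(2M^4))=e^{-2\gamma k}$.

There are at most $(m+1)e^{\gamma k}$ such sets, with $m$ counts each. Outside the union of these events, every answer in the reference run is correct, so the true run coincides with it. In that case each component executes at most $d$ actions of type 3 in each round. □

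**The hard objective.** Let $\bar s=\lceil\Lambda_0\rceil+1$ and $\Lambda=\bar s+1$. Since $\alpha_\Lambda\le\alpha(P,c)$, some stationary $\Lambda$-profile has ratio below $\alpha(P,c)+\varepsilon/2$. Add a small positive multiple of $1-\exp(-\sum_js_j)$ and rescale. This gives a profile $\Psi$ and a number $\theta>0$ with
$$\mathrm{Opt}(\Psi)=1,\qquad\mathrm{Val}(\Psi)<\alpha(P,c)+\varepsilon/2,$$
$$\partial_{s_j}\Psi\ge\theta,\qquad\partial_{s_j}\partial_{s_l}\Psi\le-\theta,\qquad\Gamma_j\Psi\le-\theta\qquad\text{for all }j,l.$$
Put $\Phi(\mathbf s)=\Psi(\mathbf s,\mathbf 0)$ and $\kappa_j=\partial_j\Phi(\mathbf 0)$, and define
$$G(\mathbf s,\mathbf r,\mathbf o)=\Psi(\mathbf s,\mathbf o)+\sum_{j=1}^m\big[\Phi(\mathbf s^j+r_j\mathbf e_j)-\Phi(\mathbf s^j)\big].\tag{9}$$

The sum in (9) prevents component $j$ from telling types 2 and 3 from type 1. Downstream components may detect that difference, but they cannot tell type 3 from type 2, and they cannot report back.

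**Admissibility.** As $\delta\to0$, the first and second $\mathbf s$-derivatives of the sum in (9) tend to zero uniformly. For small $\delta$, the margin $\theta$ therefore preserves the signs of these derivatives in $G$. Derivatives involving $\mathbf o$ are those of $\Psi$.

The derivative $\partial_{r_j}G=\partial_j\Phi(\mathbf s^j+r_j\mathbf e_j)$ lies in $[0,\kappa_j]$ and is nonincreasing in every variable. For small $\delta$,
$$\partial_{o_j}G\le\partial_{o_j}\Psi(\mathbf s^j,\mathbf 0)\le\partial_j\Phi(\mathbf s^j)-\theta\le\partial_{r_j}G.$$
Finally, since $\nabla\Psi$ is nonincreasing,
$$\partial_{s_j}G-\partial_{r_j}G=\big[\partial_{s_j}\Psi(\mathbf s,\mathbf o)-\partial_j\Phi(\mathbf s^j)\big]+\sum_{l\succ j}\big[\partial_j\Phi(\mathbf s^l+r_l\mathbf e_l)-\partial_j\Phi(\mathbf s^l)\big]\le0.$$
Thus $G$ is admissible.

Let $\ell$ be modular, with weight $\kappa_j/k$ on every active action of component $j$, and set $f=c(G+D)+(1-c)\ell$. By Lemma 3, $f$ is monotone and submodular. The marginals of active actions in component $j$ lie in $[(1-c)\kappa_j/k,\kappa_j/k]$, so the curvature is at most $c$.

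**Hiding.** Take $\tau(j,l)=2$ for $l\prec j$ and $\tau(j,l)=0$ for $l\not\preceq j$. Then $\Omega_l\subseteq\Omega_j$ for $l\preceq j$. Take $\Lambda_1=\bar s$, so that every permitted query has $|S\cup\{a\}|\le\Lambda_1k$.

Let $S$ be $j$-typical with $|S|\le\Lambda_1k$. Then $\mathbf o=\mathbf 0$, and (F2) gives $s_l=r_l=0$ for $l\not\preceq j$. Hence $\mathbf s=\mathbf s^j$, and
$$G(S)+D(S)=\Phi(\mathbf s^j+r_j\mathbf e_j)+\kappa_jz_j+\sum_{l\prec j}\big[\Phi(\mathbf s^l+r_l\mathbf e_l)-\Phi(\mathbf s^l)\big]+\sum_{l\ne j}\kappa_lz_l.$$
The two sums do not involve the actions of component $j$, so they cancel in its marginals. By (F1) and (F3), the first two terms depend only on $n_{j,\ge1}$ and on $n_{l,1}$ for $l\prec j$. These counts are determined by $S$ and $\Omega_j$. Subsets of typical sets are typical, and $\ell$ does not depend on the secrets. This gives the rule required by Lemma 4.

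**Conclusion.** By Lemmas 3 and 4, $f(O)\ge1-\delta$, and with probability $1-o(1)$ every round satisfies
$$f(\mathcal A_t)\le\mathrm{Val}(\Psi)+3\delta\kappa(\Psi).$$
Relabeling actions shows that the optimal value does not depend on the secrets. Divide $f$ by this value. For small $\delta$ and large $k$, inequality (6) holds on average over the secrets. It therefore holds for some fixed choice of secrets. □

## D PROOF OF THEOREM 3

### D.1 The recursion

For $\rho\in(1/2,1]$, let $b$ be the positive root of $b^2+(3\rho-1)b=(2\rho-1)^2$, and put $u=(2\rho-1)/b$. The next term of (1) after $\rho$ is $\rho'=\rho-b$, and
$$bu=2\rho-1,\qquad b(u^2-1)=3\rho-1.\tag{10}$$
Since $u-1/u=(3\rho-1)/(2\rho-1)\ge2$, we have $u>2$. Hence $1/2<\rho'<\rho$.

Write $\sigma=\rho-1/2$ and $\sigma'=\rho'-1/2$. The quadratic equation becomes $b=2\sigma'(4\sigma+b)$, or equivalently
$$\frac1{\sigma'}-\frac1\sigma=8+\frac4u.$$
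Along the sequence, $\sigma\to0$ and thus $u\to\infty$. This proves the asymptotic formula. It also gives $1/(\rho_m-1/2)<10m$ and $u=2\sigma/b\le1/(4\sigma')$. So $u<3m$ in each of the steps leading to $\rho_m$.

Below, for a component $j<m$, the symbols $\rho,\rho',b,u$ refer to the step from $\rho=\rho_{m-j}$ to $\rho'=\rho_{m-j+1}$.

### D.2 An explicit certificate

Let the chain be $1\prec\dots\prec m$. Let $\nu_j$ be the measure on the ray $\mathbf s(v)=\mathbf 1_{<j}+v\mathbf e_j$ whose density in $v$ is
$$e^{v-1}\mathbf 1_{[0,1]}(v)\quad\text{if }j=m,\qquad(1-\rho)\mathbf 1_{[0,1]}(v)+b\,\mathbf 1_{[0,u-1]}(v)\quad\text{if }j<m.$$

**Lemma 5.** Every $3m$-profile satisfies $\rho_m\Psi(\mathbf 0,\mathbf 1)-\Psi(\mathbf 1,\mathbf 0)\le\sum_j\int\Gamma_j\Psi\,d\nu_j$.

*Proof.* Put $W_{m+1}=\Psi(\mathbf 1,\mathbf 0)$ and, for $j\le m$,
$$W_j=(1-\rho_{m-j+1})\Psi(\mathbf 1_{<j},\mathbf 0)+\rho_{m-j+1}\Psi(\mathbf 1_{<j},\mathbf 1_{\ge j}).$$
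Since $W_1=\rho_m\Psi(\mathbf 0,\mathbf 1)$, it suffices to show that $\int\Gamma_j\Psi\,d\nu_j\ge W_j-W_{j+1}$.

Fix $j$. Set $\varphi(v)=\Psi(\mathbf s(v),\mathbf 0)$, $\chi(v)=\Psi(\mathbf s(v),\mathbf 1_{>j})$ and $Z=\Psi(\mathbf 1_{<j},\mathbf 1_{\ge j})$. The function $\chi$ is concave, and $\chi\ge\varphi$. Moreover,
$$Z\le\Psi(\mathbf s(v),\mathbf 1_{\ge j})\le\chi(v)+\partial_{o_j}\Psi(\mathbf s(v),\mathbf 0).$$
Therefore
$$\Gamma_j\Psi(\mathbf s(v))\ge Z-\chi(v)-\varphi'(v).\tag{11}$$

For $j=m$ we have $\chi=\varphi$. The right side of (11) then integrates to $(1-1/e)Z+\varphi(0)/e-\varphi(1)=W_m-W_{m+1}$.

For $j<m$, (10) gives $|\nu_j|=1-\rho+b(u-1)=\rho'$. Using $\varphi(u-1)\le\chi(u-1)$,
$$\int\varphi'\,d\nu_j\le(1-\rho)\varphi(1)+b\chi(u-1)-(1-\rho')\varphi(0).$$
Add to $\nu_j$ a point mass $b$ at $v=u-1$. The resulting measure has mass $\rho$ and first moment $\frac12(1-\rho)+\frac12b(u^2-1)=\rho$. By Jensen's inequality,
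$$\int\chi\,d\nu_j+b\chi(u-1)\le\rho\chi(1).$$
Integrating (11) now gives
$$\int\Gamma_j\Psi\,d\nu_j\ge\rho'Z+(1-\rho')\varphi(0)-(1-\rho)\varphi(1)-\rho\chi(1)=W_j-W_{j+1}.\qquad\square$$

For $\alpha=1-c(1-\rho_m)$, direct expansion gives
$$\alpha\,\mathrm{Opt}(\Psi)-\mathrm{Val}(\Psi)=c\big[\rho_m\Psi(\mathbf 0,\mathbf 1)-\Psi(\mathbf 1,\mathbf 0)\big]+c(1-c)(1-\rho_m)\big[\Psi(\mathbf 0,\mathbf 1)-\kappa(\Psi)\big].$$
By concavity, the last bracket is at most $\sum_j\Gamma_j\Psi(\mathbf 0)$. Hence
$$\mu_j=c\,\nu_j+c(1-c)(1-\rho_m)\,\mathrm{Dirac}_{\mathbf 0}\tag{12}$$
is a certificate of value $\alpha$. By Lemma 1, $\alpha(P,c)\ge1-c(1-\rho_m)$.

### D.3 The lower bound for unrestricted queries

We use the construction of Appendix C, with the ordered groups as components and $\bar s=\infty$.

**Scalar functions.** Let $p_m(v)=e^{-v}$. For $j<m$, let
$$p_j(v)=\frac2{u^2+1}\begin{cases}u-v,&0\le v\le u-1,\\ e^{u-1-v},&v\ge u-1.\end{cases}$$
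Put $\phi_j(v)=\int_0^vp_j$ and $q_j=1-\phi_j-p_j$. Then $q_m=0$, and $q_j(v)=(u-1-v)_+^2/(u^2+1)$ for $j<m$. All $p_j$ and $q_j$ are nonnegative, nonincreasing, convex and $C^1$. We have $\phi_m(1)=\rho_1$. For $j<m$, (10) gives
$$\phi_j(1)+\rho\,q_j(1)=\frac{2u-1+\rho(u-2)^2}{u^2+1}=\rho-b=\rho'.\tag{13}$$

**An admissible function.** Let $U_{m+1}=1$ and
$$U_j=(1-o_j)\,p_j(s_j+2\delta)+\int_{r_j}^{2\delta}p_j(s_j+v)\,dv+q_j(s_j+2\delta)\,U_{j+1}.$$
Consider the nonnegative $C^1$ functions whose gradient is nonpositive and nondecreasing. This class is closed under sums and products. It contains $1-o_j$, $p_j(s_j+2\delta)$, $q_j(s_j+2\delta)$ and the integral above. By induction it contains $U_1$. So $G=1-U_1$ is at most one and has a nonnegative nonincreasing gradient.

Using $\phi_j+p_j+q_j=1$, we can expand $G$ as
$$G=\sum_{j=1}^m\pi_j\big[\phi_j(s_j+r_j)+o_j\,p_j(s_j+2\delta)\big],\qquad\pi_j=\prod_{l<j}q_l(s_l+2\delta).\tag{14}$$
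Thus $G$ vanishes at the origin, and $\partial_{r_j}G=\pi_jp_j(s_j+r_j)\ge\partial_{o_j}G$. Apart from $\pi_j\phi_j(s_j+r_j)$, every term of (14) is nonincreasing in $s_j$, so $\partial_{r_j}G\ge\partial_{s_j}G$.

Hence $G$ is admissible with weights $\kappa_j=p_j(0)\prod_{l<j}q_l(0)$. These weights sum to one, because $p_j(0)=1-q_j(0)$ and $q_m=0$. By (13) and (14),
$$G(\mathbf 1,\mathbf 0,\mathbf 0)\le\rho_m,\qquad G(\mathbf 0,\mathbf 0,\mathbf 1)\to1\ \text{ as }\delta\to0.\tag{15}$$

**Neutralizing large queries.** Let $\widetilde G(S)=G(S)+\delta|S|/k$, and define
$$h(S)=\min\{1,\widetilde G(S)\}+D(S).$$
This function is monotone. To check submodularity, let $\Delta$ denote the second difference at a set with respect to two distinct new actions. The map $\min\{1,\cdot\}$ is concave, nondecreasing and 1-Lipschitz, and $\widetilde G$ is monotone. Therefore
$$\Delta\min\{1,\widetilde G\}\le\max\{0,\Delta\widetilde G\}\le-\Delta D,$$
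where the second inequality uses Lemma 3. So $h$ is submodular.

Its marginals on component $j$ are at most $(\kappa_j+\delta)/k$. Let $\ell$ be modular with these weights on the active actions. Then $f=ch+(1-c)\ell$ has curvature at most $c$.

**Hiding.** Take $\tau(j,l)=3$ for $l<j$, $\tau(j,l)=0$ for $l>j$, and $\Lambda_1=1+1/\delta$. On a $j$-typical set, (F2) and (F3) reduce (14) to
$$\sum_{l<j}\pi_l\big[\phi_l(s_l+r_l)+o_l\,p_l(s_l+2\delta)\big]+\pi_j\,\phi_j\big((n_{j,\ge1}-d)_+/k\big).$$
This expression is nonnegative and is determined by the set and $\Omega_j$. By (F1), so are the marginals of $D$ on component $j$.

The rule for component $j$ substitutes this expression for $G$. It is correct on typical sets. It is also correct when $|S\cup\{a\}|>\Lambda_1k$, since the truncated term then equals one at both $S$ and $S\cup\{a\}$, with or without the substitution. So Lemma 4 applies.

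By Lemma 3 and (15), with probability $1-o(1)$ every round satisfies
$$f(\mathcal A_t)\le c\rho_m+1-c+(m+3)\delta.$$
Also, $f(O)\ge c(1-\delta)G(\mathbf 0,\mathbf 0,\mathbf 1)+1-c$, and this bound tends to one as $\delta\to0$. Normalizing and fixing the secrets as in Appendix C proves part 2.

### D.4 Completing part 1

Fix $\Lambda$ and $\varepsilon>0$. Run OASA with a certificate of value $\alpha_\Lambda$ on a fixed chain with $k$ agents per component, for $T=k^5$ rounds. Take $B=L=1$ and $V_T=0$. By Theorem 1, its average utility on any fixed objective with optimal value one is at least $\alpha_\Lambda-O(k^{-1/2})$.

This run makes polynomially many queries, so part 2 gives $\alpha_\Lambda\le1-c(1-\rho_m)+\varepsilon$. Let $\varepsilon\to0$ and $\Lambda\to\infty$. Together with Appendix D.2, this proves part 1. □

## E PROOF OF THEOREM 4

**Lower bound.** Put $\lambda=\sqrt w$. Let $\Psi$ be a stationary $\Lambda$-profile with $\Lambda\ge\lambda$, and let $\Phi=\Psi(\cdot,\mathbf 0)$. By Dilworth's theorem, $P$ splits into $w$ chains. For $j$ in a chain $C$, let $\mathbf v_j=\lambda\mathbf 1_{\{l\in C:\,l\preceq j\}}$. Monotonicity, concavity and stationarity give
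$$\Psi(\mathbf 0,\mathbf 1)\le\Phi(\lambda\mathbf 1)+\sum_j\partial_{o_j}\Psi(\mathbf v_j,\mathbf 0)\le\lambda\Phi(\mathbf 1)+\sum_j\partial_j\Phi(\mathbf v_j).$$
We have $\lambda\,\partial_j\Phi(\mathbf v_j)\le\Phi(\mathbf v_j)-\Phi(\mathbf v_j-\lambda\mathbf e_j)$. Along $C$, these differences sum to
$$\Phi(\lambda\mathbf 1_C)\le\Phi(\mathbf 1)+(\lambda-1)\langle\nabla\Phi(\mathbf 1),\mathbf 1_C\rangle.$$
Sum over the chains and use $\langle\nabla\Phi(\mathbf 1),\mathbf 1\rangle\le\Phi(\mathbf 1)$. This gives $\Psi(\mathbf 0,\mathbf 1)\le(2\sqrt w+1)\Phi(\mathbf 1)$.

Stationarity at the origin gives $\kappa(\Psi)\ge\Psi(\mathbf 0,\mathbf 1)$, so $\mathrm{Opt}(\Psi)\ge\Psi(\mathbf 0,\mathbf 1)$. Consequently,
$$\mathrm{Opt}(\Psi)-\mathrm{Val}(\Psi)=c\big[\Psi(\mathbf 0,\mathbf 1)-\Phi(\mathbf 1)\big]\le c\Big(1-\frac1{2\sqrt w+1}\Big)\mathrm{Opt}(\Psi).$$

**Upper bound.** Let $W$ be an antichain of size $w$, and put $\beta=1/\sqrt w$. Consider the profile
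$$\Psi=\frac1w\sum_{j\in W}\big[1-(1-o_j)e^{-\beta s_j}\big]+\beta(1-\beta)\Big(1-e^{-\beta\sum_{j\in W}s_j}\Big).$$
For $j\in W$, both derivatives in $\Gamma_j\Psi$ equal $e^{-\beta s_j}/w$. For $j\notin W$, both vanish. So $\Psi$ is stationary for every $\Lambda$. It has $\kappa(\Psi)=\Psi(\mathbf 0,\mathbf 1)=1$ and $\Psi(\mathbf 1,\mathbf 0)\le2\beta$, which gives the claim. □

## F PROOF OF COROLLARY 1

For part 1, Theorem 3 bounds the ratio by $1-c(1-\rho_2)$, where $1-\rho_2>0.4399>1/e$. Also,
$$\frac{1-e^{-c}}c=1-c\int_0^1(1-v)e^{-cv}\,dv.$$
The integral decreases in $c$ and is below $0.4396$ at $c=0.4$.

For part 2, cut a topological order into $m$ groups of at least $\lfloor N/m\rfloor$ agents. Apply the second part of Theorem 3 with $m$ large enough that $\rho_m$ is as close to $1/2$ as required.

Conversely, a directed path is a chain of $N$ components. By Theorem 1 and (12), OASA attains $1-c(1-\rho_N)>1-c/2$ with $\Lambda=3N$, so all factors in its regret bound are polynomial. □
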